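# The Asymptotically Exact Price of Learning Confidence in the Bahncard Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confidence-aware algorithms for the Bahncard problem take their level of trust in the predictions as an input. We determine what it costs to learn this level online, for randomized algorithms against an oblivious adversary. Let $C$ be the card price, $\beta$ the discount factor, and $L^*$ the cost of the best of $K$ online advisers. For every $\alpha>0$, we achieve expected cost at most $c(\alpha)\,(L^*+(C/\alpha)\ln K)$, where $c(\alpha)$ is an explicit function that rises from $1$ to the classical ratio $e/(e-1+\beta)$. Up to an additive $o(\ln K)$, this curve is the optimal trade-off, even when the advisers are the threshold algorithm of Han et al. at $K$ equally spaced confidence levels. Against the best level in all of $(0,1]$, no algorithm beats $e/(e-1+\beta)$. For each fixed $K$, we also show that competing with arbitrary advisers is equivalent to classical prediction with expert advice. When the total fare is known to be at most $n$ break-even amounts, the achievable regret vectors, in units of $C$, are those of the $n$-round experts game up to $O(n^{1/3})$.

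## 1. INTRODUCTION

In the Bahncard problem [8], a traveler may pay $C$ for a railway pass that multiplies all fares by $\beta$ for a period $T$. Trips are revealed one at a time, and passes expire, so the traveler faces a long chain of overlapping rent-or-buy decisions. The same structure appears in cloud reservations and subscriptions. Without predictions, the optimal competitive ratio is $2-\beta$ for deterministic algorithms [8] and $\rho:=e/(e-1+\beta)$ for randomized ones [15].

Several learning-augmented algorithms have been designed for this problem. Bamas et al. [1] use a predicted purchase schedule, and Zhao et al. [19] use a prediction of the total fare in the next period. Han et al. [12] add a confidence parameter $\lambda\in(0,1]$ that moves the purchase threshold up or down according to the prediction. However, $\lambda$ must be supplied in advance, and their worst-case bounds say little about which value suits a given traveler. In particular, their consistency bound $(2-\beta+\lambda)/(1+\beta\lambda)$ is never below $2-\beta$. An algorithm that adapts its trust should instead perform nearly as well as the best $\lambda$ in hindsight.

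Online learning gives a partial answer. Khodak et al. [16] learn trust parameters across separate problem instances, and Gollapudi and Panigrahi [10] combine several predictions in one ski-rental instance. Within a single long instance, the method of Blum and Burch [2] gives cost $(1+\varepsilon)L^*+O(C\varepsilon^{-1}\ln K)$ against the best of $K$ advisers. Geulen et al. [9] give a related method, and Daniely and Mansour [7] combine low regret with a competitive ratio. Harada et al. [13] recently obtained such simultaneous guarantees for TCP acknowledgment. These methods follow one adviser at a time and pay for every switch; see [5] for continuum limits of that model. They do not identify which guarantees are possible for the Bahncard problem. Vovk [18] answered the corresponding question exactly for games without state, but here a card bought today changes the costs of later trips.

In this paper, we settle this question in two regimes. For many advisers, we find the optimal trade-off between the multiplicative factor and the coefficient of $\ln K$. It is a single curve that joins no-regret learning to the ratio $\rho$, and it is already forced by the threshold family of [12]. For a fixed number of arbitrary advisers, we show that one break-even amount of fares is as hard as one round of prediction with expert advice. Thus irrevocable purchases and overlapping validity periods add nothing to the leading term of the regret. Both upper bounds come from one covering lemma, which needs no enumeration of overlap patterns. We also derive a guarantee for predictions that each carry their own confidence, and show that robustness $\rho+\varepsilon$ can be added at an arbitrarily small loss in the trade-off.

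## 2. MAIN RESULT

**Problem Formulation.** Fix $C>0$, $\beta\in[0,1)$ and $T>0$, and let $\gamma=C/(1-\beta)$ be the break-even amount. Requests $(t_j,p_j)$, $j=1,\dots,m$, arrive at increasing times and have total fare $S$. A card bought at time $t$ is valid on $[t,t+T)$. A *schedule* $\pi$ is the set of requests at which cards are bought. Let $s_j$ be the first request later than $t_j-T$. Request $j$ is *covered* if $\pi$ meets $\{s_j,\dots,j\}$. Then

$$\mathrm{cost}(\pi)=\beta S+C\,\ell(\pi),\qquad \ell(\pi):=|\pi|+\frac1\gamma\sum_{j\text{ uncovered}}p_j. \tag{1}$$

We allow a purchase while a card is still valid, since it can be postponed at no extra cost. We use the following result of Karlin et al. [15]: there is a randomized online algorithm KKR with $\mathbb E[\mathrm{KKR}]\le\rho\cdot\mathrm{OPT}$ on every input.

**Prediction Model.** There is a set $I$ of *advisers* with a prior probability measure $\mu$. At each request, every adviser announces whether it buys a card, and then our algorithm decides. We write $\mathrm{cost}(i)$ for the cost of adviser $i$'s schedule. Advisers may use any predictions. The adversary is oblivious: requests, predictions and advice do not depend on the algorithm's coins.

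Our main example is the algorithm of [12], which we denote by $\mathrm{TH}_\lambda$. At a request at time $t$, it receives a prediction of the total fare in $[t,t+T)$. If it holds no valid card, it buys one when the total fare in $(t-T,t]$ reaches a threshold. The threshold is $\lambda\gamma$ if the prediction is at least $\gamma$, and $\gamma/\lambda$ otherwise.

**Algorithm Design.** We measure money so that $\gamma=1$ in the algorithm and the proofs. Fix a learning rate $\alpha>0$, and let $Z$ be an exponential random variable with mean $1$. Define

$$g(w,z)=-\frac1\alpha\ln\!\big(we^{-\alpha}+(1-w)e^{-\alpha z}\big),$$

$$d(\alpha)=\min_{w\in[0,1]}\mathbb E\,g(w,Z),\qquad c(\alpha)=\frac1{\beta+(1-\beta)\,d(\alpha)}. \tag{2}$$

The function $w\mapsto\mathbb E\,g(w,Z)$ is strictly convex and equals $1$ at both endpoints. So $d=d(\alpha)<1$, and the minimizer $w^*$ lies in $(0,1)$.

For a vector $L=(L_i)_{i\in I}$ of $\ell$-costs, define the exponential weights and their soft minimum by

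$$\mu_L(di)\propto e^{-\alpha L_i}\mu(di),\qquad M(L)=-\frac1\alpha\ln\int e^{-\alpha L_i}\,\mu(di).$$

The usual approach holds a card with probability $v$ when advisers of total weight $v$ hold one. We replace $v$ by a concave function $F(v)$. Let

$$P(v)=\frac{\ln(1+(e^\alpha-1)v)}{\alpha d},\qquad Q(v)=1+\frac{\mathbb E\ln(v+(1-v)e^{-\alpha Z})}{\alpha d},$$

and let $v^*=w^*e^{-\alpha}/(w^*e^{-\alpha}+1-w^*)$. Set $F=P$ on $[0,v^*]$ and $F=Q$ on $[v^*,1]$.

Let $B_j(s)$ be the set of advisers that bought at one of the requests $s,\dots,j$. Let $L^j$ be the vector of the advisers' $\ell$-costs through request $j$. At request $j$, the algorithm computes the fractional purchase

$$x_j=\max_{s\le j}\Big\{F\big(\mu_{L^j}(B_j(s))\big)-(x_s+\dots+x_{j-1})\Big\}. \tag{3}$$

It rounds these purchases with a random offset, as in [3]. It draws $U$ uniformly from $[0,1)$ once, and buys at request $j$ if $(x_1+\dots+x_{j-1},\,x_1+\dots+x_j]$ meets $U+\mathbb Z$.

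The algorithm $\mathrm{ALG}_\alpha$ tosses one more coin at the start. It follows this rule with probability $c(\alpha)d(\alpha)\le1$, and otherwise never buys.

**Theoretical Bound.** Our first theorem holds for every prior and every input.

**Theorem 1.** *For every $\alpha>0$,*

$$\mathbb E[\mathrm{ALG}_\alpha]\le c(\alpha)\cdot\Big(-\frac C\alpha\ln\int e^{-\alpha\,\mathrm{cost}(i)/C}\,\mu(di)\Big).$$

*In particular, for $K$ advisers with the uniform prior,*

$$\mathbb E[\mathrm{ALG}_\alpha]\le c(\alpha)\Big(\min_i\mathrm{cost}(i)+\frac C\alpha\ln K\Big).$$

Hoeffding's lemma and $\mathbb E(Z-1)^2=1$ give $d(\alpha)\ge1-\alpha/8$, so $c(\alpha)\to1$ as $\alpha\to0$. Since $g(w,z)\ge\min\{1,z\}$ and $g(\frac12,z)\le\min\{1,z\}+(\ln2)/\alpha$, we have $d(\alpha)\to1-1/e$ as $\alpha\to\infty$. We therefore set $c(\infty)=\rho$ and $c(\infty)/\infty=0$. As an intermediate example, $c(1)\approx1.12$ for $\beta=0$ and $c(1)\approx1.06$ for $\beta=1/2$.

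Call a pair $(a,b)$ of nonnegative numbers *attainable* if, for every $K$, some randomized online algorithm satisfies

$$\mathbb E[\mathrm{ALG}]\le a\min_{\lambda\in\{1/K,\,2/K,\,\dots,\,1\}}\mathrm{cost}(\mathrm{TH}_\lambda)+b\,C\ln K+o(\ln K)$$

for all requests and predictions. The last term may not depend on the input.

**Theorem 2.** *The pair $(a,b)$ is attainable if and only if $a\ge c(\alpha)$ and $b\ge c(\alpha)/\alpha$ for some $\alpha\in(0,\infty]$. In particular, if an algorithm always pays at most $a\inf_{\lambda\in(0,1]}\mathrm{cost}(\mathrm{TH}_\lambda)+O(1)$ in expectation, then $a\ge\rho$.*

Thus, in the worst case, these $K$ confidence levels are asymptotically as hard to learn as $K$ arbitrary advisers. Competing with the best real-valued level is as hard as competing with OPT.

Theorem 2 concerns large $K$. For fixed $K$, we compare with the classical *experts game* [4]. In each of $n$ rounds, a learner picks a probability vector $\nu$, sees losses $\xi\in[0,1]^K$, and pays $\nu\cdot\xi$. Consider a vector $r\in\mathbb R^K$ of regret allowances, as in [17]. A smaller $r_i$ expresses more trust in adviser $i$.

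- The vector $r$ is *expert-feasible* if some learner always pays at most the total loss of expert $i$ plus $r_i$, for all $i$.
- It is *Bahncard-feasible* if some randomized online algorithm has $\mathbb E[\mathrm{ALG}]\le\mathrm{cost}(i)+Cr_i$ for all $i$, for any $K$ advisers and any input with $S\le n\gamma$.

In both games, the strategy may depend on $n$ and $r$.

**Theorem 3.** *For each $K$ there is a constant $\kappa_K$ such that the following holds for all integers $n\ge1$ and all $r\in\mathbb R^K$. If $r$ is feasible in one of the two games, then $r+\kappa_Kn^{1/3}\mathbf 1$ is feasible in the other.*

For $K\ge2$, the minimax regret of the experts game has order $\sqrt n$ [4]. Hence the minimax regret of the Bahncard problem is $(1+o(1))\,C$ times that quantity. For two advisers, Cover's bound [6] gives $(1+o(1))\,C\sqrt{n/(2\pi)}$.

**A Covering Lemma.** A *state* is a pair $(L,S)$ consisting of the advisers' $\ell$-costs and the total fare so far. Write $\mathbf 1_B$ for the indicator vector of $B\subseteq I$. Suppose we have a potential $V(L,S)$ and coverage targets $\Phi_B(L,S)\in[0,1]$, with $\Phi_\emptyset=0$, that satisfy two conditions for all sets $A,B,D$ of advisers.

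- **(Purchases)** $(V-\Phi_{B\cup D})(L+\mathbf 1_D,S)\ge(V-\Phi_B)(L,S)$.
- **(Fares)** Along $z\mapsto(L+z\mathbf 1_{A^c},S+z)$, the function $V-\Phi_B$ is absolutely continuous, with derivative at least $1-\Phi_A$ almost everywhere.

**Lemma 1.** *Under these conditions, there is a randomized online algorithm with $\mathbb E\,\ell(\mathrm{ALG})\le V(L^m,S)-V(0,0)$.*

*Proof.* At request $j$, let $D$ be the set of advisers that buy, and let $A=B_j(s_j)$ be the set of those that are covered. First charge the advisers in $D$ for their cards. Then charge the fare continuously to $A^c$. Write $V(z)$ and $\Phi_B(z)$ for the values after an amount $z\in[0,p_j]$ has been charged, and use a superscript $-$ for values before request $j$. Set

$$x_j=\max_{s\le j,\ 0\le z\le p_j}\big\{\Phi_{B_j(s)}(z)-(x_s+\dots+x_{j-1})\big\}. \tag{4}$$

The choice $s=j$ shows that $x_j\ge0$. Round with a random offset. The algorithm then buys at one of the requests $s,\dots,j$ with probability $\min\{1,x_s+\dots+x_j\}$.

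Let $J(z)=\int_0^z(1-\Phi_A(z'))\,dz'$. By (4), request $j$ is uncovered with probability at most $1-\Phi_A(z)$ for every $z$. So its expected uncovered fare is at most $J(p_j)$.

By (4) at the previous request, $x_s+\dots+x_{j-1}\ge\Phi^-_{B_{j-1}(s)}$, where $B_{j-1}(j)=\emptyset$. Since $B_j(s)=B_{j-1}(s)\cup D$, the two conditions give

$$\Phi_{B_j(s)}(z)-\Phi^-_{B_{j-1}(s)}\le V(z)-J(z)-V^-.$$

Condition (Fares) with $B=\emptyset$ shows that $V(z)-J(z)$ is nondecreasing. Therefore $x_j+J(p_j)\le V(p_j)-V^-$. Summing over $j$ proves the lemma. ∎

**Proof of Theorem 1.** We first record the properties of $F$.

**Lemma 2.** *The function $F$ is continuously differentiable, increasing and concave, with $F(0)=0$, $F(1)=1$ and $F'\le P'$. Moreover,*

$$\alpha v(1-v)F'(v)+1-F(v)\le(1-v)/d\qquad\text{for all }v\in[0,1]. \tag{5}$$

*Proof.* Both $P$ and $Q$ are increasing and concave, with $P(0)=0$ and $Q(1)=1$. The increasing substitution $v=we^{-\alpha}/(we^{-\alpha}+1-w)$ gives

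$$H(v):=P(v)-Q(v)=\mathbb E\,g(w,Z)/d-1.$$

By convexity in $w$, the function $H$ is nonnegative, nonincreasing on $[0,v^*]$ and nondecreasing on $[v^*,1]$. Also $H(v^*)=H'(v^*)=0$. This proves every claim except (5).

For $v>0$, put $G=v+(1-v)e^{-\alpha Z}$. Integration by parts gives $\mathbb E\ln G=-\alpha(1-v)\,\mathbb E[e^{-\alpha Z}/G]$. Differentiation gives $Q'(v)=\mathbb E[(1-e^{-\alpha Z})/G]/(\alpha d)$. Hence

$$\alpha v(1-v)Q'+1-Q=\frac{1-v}{d}\,\mathbb E\,\frac{v(1-e^{-\alpha Z})+e^{-\alpha Z}}{G}=\frac{1-v}{d}.$$

This is (5) on $[v^*,1]$. On $(0,v^*]$ we have $F=Q+H$, which adds $\alpha v(1-v)H'-H\le0$ to the left side. The case $v=0$ follows by continuity. ∎

We apply Lemma 1 with $V=M(L)/d$ and $\Phi_B=F(\mu_L(B))$.

*Purchases.* Let $v=\mu_L(B)$, $w=\mu_L(D)$ and $W=1-w+we^{-\alpha}$. The potential rises by $\Delta V=-(\ln W)/(\alpha d)\ge0$. The new weight of $B\cup D$ is $v'\le(v+we^{-\alpha})/W$. Therefore

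$$1+(e^\alpha-1)v'\le\frac{1+(e^\alpha-1)v}{W},$$

that is, $P(v')-P(v)\le\Delta V$. Since $0\le F'\le P'$, we get $F(v')-F(v)\le\Delta V$.

*Fares.* Let $u=\mu_L(A)$ and $v=\mu_L(B)$. As the fare is charged to $A^c$,

$$\dot V=\frac{1-u}{d},\qquad \dot v=\alpha\big(\mu_L(A\cap B)-uv\big)\le\alpha\big(\min\{u,v\}-uv\big).$$

We must show that $F'(v)\,\dot v+1-F(u)\le(1-u)/d$.

If $v\ge u$, concavity gives $F'(v)\,\dot v\le\alpha u(1-u)F'(u)$, and (5) at $u$ finishes this case.

If $v<u$, then (5) at $v$ gives

$$F'(v)\,\dot v\le\alpha v(1-u)F'(v)\le\frac{1-u}{d}-(1-u)\,\frac{1-F(v)}{1-v}.$$

The subtracted term is at least $1-F(u)$, because $1-F$ is convex and vanishes at $1$.

Both conditions therefore hold. In the algorithm, the sets $A$ and $B_j(s)$ are nested, so $\dot v\ge0$. The maximum in (4) is then attained at $z=p_j$, and (4) coincides with (3). Hence the rounded rule has expected $\ell$-cost at most $M/d$, where $M=M(L^m)$.

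Never buying has $\ell$-cost $S$. Writing $c=c(\alpha)$ and using (1) and (2),

$$\mathbb E[\mathrm{ALG}_\alpha]\le\beta S+(1-\beta)\big(cM+(1-cd)S\big)=c\,(\beta S+CM).$$

By (1), $\beta S+CM$ is the soft minimum in the statement of the theorem. ∎

**Proof of Theorem 2.** The listed pairs are attainable by Theorem 1 for finite $\alpha$, and by KKR for $\alpha=\infty$. For the converse, we use inputs on which no card is profitable in expectation.

**Lemma 3.** *Consider a random input of finite expected total fare. Suppose that at each request $j$, the expected total fare in $[t_j,t_j+T)$, given everything revealed so far, is at most $1$. Then every online algorithm has $\mathbb E\,\ell(\mathrm{ALG})\ge\mathbb E S$, and hence $\mathbb E[\mathrm{ALG}]\ge\mathbb ES$.*

*Proof.* Each card adds $1$ to $\ell$ and removes at most $1$ in conditional expectation. ∎

Fix $\alpha\in(0,\infty)$ and $0<a<c(\alpha)$. We show that if $(a,b)$ is attainable, then $b\ge a/\alpha$. The adversary repeatedly splits the confidence levels at a quantile of their current weights. This is in the spirit of Horstein's feedback scheme [14] and of nested-interval lower bounds for parameter tuning [11].

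*The input.* Take a small $\delta>0$, to be fixed independently of $K$. Use only the levels $\lambda=j/K$ with $1\le j\le k:=\lfloor\delta K\rfloor-1$. Give them the uniform prior and maintain the weights $\mu_L$. The input consists of rounds. Each round lasts less than $T$, and consecutive rounds are more than $T$ apart.

The input ends when some level has weight at least $\delta$, or after $N_0$ rounds. Otherwise, choose the least $j$ for which the first $j$ levels have total weight $w\ge w^*$. Then $w<w^*+\delta$. The next round is generated as follows.

1. Its first request has fare $(j+\frac12)/K\le\delta$, and the prediction is above $1$.
2. Each request of fare $p$ is followed, with probability $1-p$, by another request of fare $\delta$ whose prediction is below $1$.
3. The round is cut off before its total fare $Y$ would reach $1/\delta$.

Exactly the first $j$ levels buy at the first request. The other levels never buy in this round, because $1/\lambda\ge1/\delta>Y$. So $M$ rises by $g(w,Y)$.

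*Expected costs.* By backward induction and the identity $p+(1-p)\cdot1=1$, the expected remaining fare of the round is at most $1$ at every request. Thus Lemma 3 applies.

As $\delta\to0$, the law of $Y$ tends to that of $Z$ in Wasserstein distance, uniformly in the first fare. The function $g$ is $1$-Lipschitz in its second argument, and $\mathbb E\,g(w,Z)$ is continuous in $w$. Hence there is $\varepsilon=\varepsilon(\delta)\to0$ such that, conditionally on the earlier rounds,

$$1-\varepsilon\le\mathbb EY\le1,\qquad \mathbb E\,g(w,Y)\le d+\varepsilon.$$

Let $N$ be the number of rounds and let $X=\beta S+CM$. Summing over rounds gives

$$\mathbb E[\mathrm{ALG}]\ge(1-\varepsilon)\,\mathbb EN,\qquad \mathbb EX\le\Big(\frac1{c(\alpha)}+\varepsilon\Big)\mathbb EN.$$

Since $a<c(\alpha)$, we can fix $\delta$ so that $\mathbb E[\mathrm{ALG}-aX]\ge\theta\,\mathbb EN$ for some $\theta>0$ independent of $K$.

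*The best level.* Let $L^*$ be the least cost among the $k$ levels. We always have $L^*\le X$. If level $i$ has weight at least $\delta$, then $e^{-\alpha L_i}/k\ge\delta e^{-\alpha M}$. In that case

$$L^*\le X-\Delta,\qquad \Delta:=\frac C\alpha\ln(\delta k).$$

Take $K$ large enough that $\Delta>0$, and set $N_0=\lceil a\Delta/\theta\rceil$. Whichever way the input ends, $\theta N+a(X-L^*)\ge a\Delta$. Therefore

$$\mathbb E[\mathrm{ALG}-aL^*]\ge a\Delta=\frac a\alpha\,C\ln K-O(1).$$

Some fixed input attains this bound, and the best of all $K$ levels costs at most $L^*$. So $b\ge a/\alpha$.

*The curve.* Increasing $a$ preserves attainability. Hence every attainable pair satisfies, for every finite $\alpha$,

$$a<c(\alpha)\ \Longrightarrow\ b\ge c(\alpha)/\alpha. \tag{6}$$

If $b=0$, then (6) gives $a\ge c(\alpha)$ for all $\alpha$, so $a\ge\rho$.

Now suppose $b>0$. The function $d$ is continuous and bounded away from $0$, and $\alpha d(\alpha)$ is strictly increasing. So $c(\alpha)/\alpha$ decreases continuously and strictly from $\infty$ to $0$. Choose $\alpha$ with $c(\alpha)/\alpha=b$. By (6), $a\ge c(\alpha')$ for all $\alpha'<\alpha$, and so $a\ge c(\alpha)$.

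Finally, a guarantee against all $\lambda\in(0,1]$ with a constant additive term makes $(a,0)$ attainable. This proves the last claim. ∎

**Proof of Theorem 3.** By (1), it suffices to compare $\ell$-costs. Constants in $O(\cdot)$ depend only on $K$.

Call $f:\mathbb R^K\to\mathbb R$ *regular* if it is concave, nondecreasing, and satisfies $f(y+t\mathbf 1)=f(y)+t$. A regular function is $1$-Lipschitz in the maximum norm. The function $f_0(y)=\min_i(y_i+r_i)$ is regular.

We compare the two games by smoothing and Taylor expansion, as in Lindeberg's method. Let $\sigma=n^{1/3}$, and let $\tilde f$ be the convolution of $f$ with the Gaussian density of covariance $\sigma^2\mathrm{Id}$. Differentiating the Gaussian kernel gives the following standard facts.

- If $f$ is regular, then $\tilde f$ is regular and $|\tilde f-f|=O(\sigma)$.
- The second derivatives of such an $\tilde f$ are $O(\sigma^{-1})$, and its third derivatives are $O(\sigma^{-2})$.
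- If $|f_1-f_2|\le1$, then the second derivatives of $\tilde f_1-\tilde f_2$ are $O(\sigma^{-2})$.

We write $\partial_B$ for the derivative in direction $\mathbf 1_B$.

*From experts to Bahncard.* Define

$$f_k(y)=\max_\nu\ \min_{\xi\in[0,1]^K}\big\{f_{k-1}(y+\xi)-\nu\cdot\xi\big\}.$$

The inner minimum is jointly concave in $(y,\nu)$, so each $f_k$ is regular. Also $f_{k-1}-1\le f_k\le f_{k-1}$. If $r$ is expert-feasible, backward induction gives $f_n(0)\ge0$.

Averaging the choices $\xi=\mathbf 1_B$ and $\xi=\mathbf 1_{B^c}$ gives

$$f_k(y)\le\tfrac12f_{k-1}(y+\mathbf 1_B)+\tfrac12f_{k-1}(y-\mathbf 1_B).$$

This inequality is preserved by smoothing. Hence

$$\tilde f_k-\tilde f_{k-1}\le\tfrac12\partial_B^2\tilde f_{k-1}+O(\sigma^{-2}). \tag{7}$$

For integers $S\in[0,n]$, put $V(y,S)=\tilde f_{n-S}(y)+\tau S\sigma^{-2}$, and interpolate linearly in $S$. Then $V$ is regular in $y$ and nondecreasing in $S$. By (7) and the third fact above, for nonintegral $S$,

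$$\partial_SV+\tfrac12\partial_B^2V\ge(\tau-O(1))\,\sigma^{-2}.$$

We also have $\partial_BV+\partial_{B^c}V=1$. So for a large enough constant $\tau=\tau(K)$, Taylor's theorem gives, for all $y$ and $B$,

$$\partial_SV(y)+\partial_{B^c}V(y)+V(y+\mathbf 1_B)-V(y)\ge1. \tag{8}$$

Here and below we omit the argument $S$.

Take the targets $\Phi_B(L)=V(L)-V(L-\mathbf 1_B)\in[0,1]$, so that $V-\Phi_B=V(L-\mathbf 1_B)$. Condition (Purchases) follows from monotonicity, because $L+\mathbf 1_D-\mathbf 1_{B\cup D}\ge L-\mathbf 1_B$.

For (Fares), put $y=L-\mathbf 1_B$. Concavity gives

$$V(L-\mathbf 1_A)-V(y)\le\nabla V(y)\cdot(\mathbf 1_B-\mathbf 1_A)=\partial_{A^c}V(y)-\partial_{B^c}V(y).$$

Combining this with (8) yields

$$\partial_SV(y)+\partial_{A^c}V(y)\ge1-V(L)+V(L-\mathbf 1_A)=1-\Phi_A(L),$$

which is (Fares). Lemma 1 now gives

$$\mathbb E\,\ell(\mathrm{ALG})\le V(L^m,n)-V(0,0)\le f_0(L^m)-f_n(0)+O(\sigma+n\sigma^{-2}).$$

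The right side is at most $\min_i(L^m_i+r_i)+O(n^{1/3})$, as required.

*From Bahncard to experts.* Suppose $r$ is Bahncard-feasible. Use separated rounds in which every fare is $1/n$, and each request is followed by another with probability $1-1/n$. The total fare $Y$ of a round has mean $1$, variance $1-1/n$ and third moment $O(1)$. Lemma 3 applies to such inputs.

In each round, the advisers in some set $A$ never buy, and the others buy at the first request. The vector $L$ then rises by $\mathbf 1+(Y-1)\mathbf 1_A$. Define the regular functions

$$h_0=f_0,\qquad h_k(y)=\min_A\mathbb E\,h_{k-1}\big(y+(Y-1)\mathbf 1_A\big).$$

Play $n'=n-\lceil n^{2/3}\rceil$ rounds, choosing a minimizing set $A$ each time. The final vector $L$ satisfies $\mathbb Ef_0(L)=n'+h_{n'}(0)$.

The total fare may exceed $n$. We extend the feasible algorithm so that it never buys once this happens. Its expected $\ell$-cost on any of these inputs is then at most $f_0(L)+(S-n)^+$. The inequality $(t-t')^+\le t^2/(4t')$, valid for $t'>0$, gives

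$$\mathbb E(S-n)^+\le\frac{\mathrm{Var}(S)}{4(n-n')}\le\frac{n^{1/3}}4.$$

By Lemma 3, the expected $\ell$-cost is at least $n'$. Therefore $h_{n'}(0)\ge-n^{1/3}/4$.

The remaining $n-n'$ steps of the recursion move its argument by a martingale of expected maximum norm at most $\sqrt{K(n-n')}$. Since $h_{n'}$ is $1$-Lipschitz, we obtain $h_n(0)\ge-O(n^{1/3})$.

Smoothing the recursion and expanding gives, for every $A$,

$$\tilde h_k\le\tilde h_{k-1}+\tfrac12\partial_A^2\tilde h_{k-1}+O(\sigma^{-2}).$$

Now consider the experts game with $k$ rounds left and cumulative loss vector $y$. The learner plays $\nu=\nabla\tilde h_{k-1}(y)$, which is a probability vector by regularity. For $\xi=\mathbf 1_A$, Taylor's theorem and the last display give

$$\tilde h_{k-1}(y+\xi)-\nu\cdot\xi\ge\tilde h_k(y)-O(\sigma^{-2}).$$

The left side is concave in $\xi$, so the inequality holds on all of $[0,1]^K$. Summing over the rounds, with final loss vector $y$, the learner pays at most

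$$\tilde h_0(y)-\tilde h_n(0)+O(n\sigma^{-2})\le\min_i(y_i+r_i)+O(n^{1/3}).\qquad∎$$

**Consequences.** Theorem 1 also handles confidence that changes from one prediction to the next. Suppose that at request $j$ a predictor reports a confidence $q_j\in[0,1]$ that a card should be bought now. Its log loss on a schedule $\pi$ is

$$\mathrm{LL}(\pi)=\sum_{j\in\pi}\ln\frac1{q_j}+\sum_{j\notin\pi}\ln\frac1{1-q_j}.$$

**Corollary 1.** *For every $\alpha>0$, there is a randomized online algorithm with*

$$\mathbb E[\mathrm{ALG}]\le c(\alpha)\min_\pi\Big\{\mathrm{cost}(\pi)+\frac C\alpha\,\mathrm{LL}(\pi)\Big\}.$$

*Proof.* Let an adviser be a sequence of independent uniform variables on $[0,1)$, and let it buy at request $j$ when its $j$-th variable is below $q_j$. The advisers that produce $\pi$ have prior mass $e^{-\mathrm{LL}(\pi)}$. Apply Theorem 1. ∎

Our guarantees can also be made robust with no additive term in the robustness bound. The argument is a standard two-adviser combination, as in [2, 7].

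**Corollary 2.** *For every randomized online algorithm $\mathcal A$ and every $\varepsilon\in(0,1]$, there is a randomized online algorithm $\mathcal A'$ such that, on every input,*

$$\mathbb E[\mathcal A']\le(\rho+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\mathbb E[\mathcal A']\le(1+\varepsilon)\,\mathbb E[\mathcal A]+O(C/\varepsilon^2).$$

*Proof.* Put $b=3C/\varepsilon$. Run KKR until the first request at which the optimum of the input so far exceeds $2b/\varepsilon$. From that request on, run $\mathrm{ALG}_\varepsilon$ with two advisers. They copy $\mathcal A$ and KKR, and each buys one extra card at that request.

Since $c(\varepsilon)\le1+\varepsilon/4$, Theorem 1 bounds the cost of this second part by $1+\varepsilon/4$ times the remaining cost of either algorithm, plus $b$. If the second part is reached, then $b\le\varepsilon\,\mathrm{OPT}/2$. Together with $\rho<2$, this gives the first bound. The first part has expected cost at most $2\rho b/\varepsilon$, which gives the second bound. ∎

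Taking $\mathcal A=\mathrm{ALG}_\alpha$ shows that every point of the curve in Theorem 2 can be approached by algorithms that are also $(\rho+\varepsilon)$-robust.

Finally, Lemma 1 never uses how the index $s_j$ is determined. The guarantee of Theorem 1 with $\beta=0$ therefore holds whenever one fixed-price action waives every penalty whose look-back window contains it. Slotted TCP acknowledgment is an example: in each slot, every packet that has arrived contributes a penalty whose window starts at its arrival. The penalties of a slot are processed as consecutive requests, and any resulting acknowledgment is sent at the start of the slot. Our lower bounds are proved only for the Bahncard problem.
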